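# Strong Minimax Lower Bounds at All Sample Sizes for a Fixed Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For many $k$-parameter concept classes there is a distribution of the observation under which every sequence of learning rules has, for some fixed target, expected error at least a constant times $k/n$ for *infinitely many* $n$. Such strong minimax lower bounds are silent about the remaining sample sizes.

We keep the distribution fixed and determine the best lower bound that holds for *all large* $n$. Its order is $n^{-1-1/k}(\log n)^{1-1/k}$, so the number of parameters moves from the constant into the exponent. This covers halfspaces, balls, polyhedra and threshold networks. For unions of initial segments and for homogeneous halfspaces we find the exact constant, which involves a packing density in $\mathbb R^k$. For the cumulative error, in contrast, the usual logarithmic bound holds at every sample size.

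**Keywords:** lower bounds, learning curves, Assouad density, packing density, superefficiency

## 1. Introduction

Let $\mathcal C$ be a class of measurable subsets (concepts) of a set $\mathcal X$, and let $X,X_1,X_2,\dots$ be independent points of $\mathcal X$ with distribution $\mu$. A learning rule $g_n$ receives the sample $D_n=((X_i,I_{\{X_i\in C\}}))_{i\le n}$, labelled by an unknown target $C\in\mathcal C$, and predicts the label of $X$. Its expected probability of error is

$$R_n(C)=\mathbf P\{g_n(X,D_n)\ne I_{\{X\in C\}}\}.$$

We write $s(n)$ for the largest number of subsets that $\mathcal C$ cuts out of $n$ points, and $V$ for the VC dimension. Haussler, Littlestone & Warmuth (1994) gave a rule with $R_n(C)\le V/n$ for all $\mu$ and $C$.

Antos & Lugosi (1998) studied when one fixed target can force an error of this order (see also Schuurmans, 1997). Their basic example is the class $\mathcal C_k$ of unions of $k$ initial segments,

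$$C_z=\bigcup_{j=1}^k\,[0,z_j]\times\{j\},\qquad z\in[0,1]^k,$$

with $\mu$ uniform on $[0,1]\times\{1,\dots,k\}$. They proved that for every sequence $\{g_n\}$ some $C\in\mathcal C_k$ satisfies, for each $\epsilon>0$,

$$R_n(C)>(1-\epsilon)\frac{k}{2n}\quad\text{for infinitely many }n.\tag{1}$$

Bousquet et al. (2021) classified the possible rates for all classes. Bousquet et al. (2023) extended (1), up to a constant factor, to all classes of finite VCL dimension, with that dimension in place of $k$. As in (1), their $\mu$ is chosen before the rules, and their bound holds for infinitely many $n$.

The quantifier deserves attention. In a note to their paper, Antos and Lugosi observe that Haussler et al. claimed a cumulative lower bound for one target and *every* $n$, while the proof allows the target to change with $n$. This suggests a question about (1) itself: *with $\mu$ fixed, how large an error can one target force at all large sample sizes?*

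For real $D\ge1$ put

$$\varphi_D(n)=n^{-1-1/D}(\log n)^{1-1/D},\qquad 
\Lambda_D(\mathcal C,\mu)=\inf_{\{g_n\}}\ \sup_{C\in\mathcal C}\ \liminf_{n\to\infty}\frac{R_n(C)}{\varphi_D(n)}.$$

Our main result is that, in the setting of (1),

$$\Lambda_k(\mathcal C_k,\mu)=\frac1{2k}\Big(e\,\delta\,\log\big(1+\tfrac1k\big)\Big)^{-1/k},\tag{2}$$

where $\delta$ is the maximal density of a packing of $\mathbb R^k$ by translates of the $\ell_1$ ball. For a single threshold, the best lower bound valid at all large sample sizes is therefore asymptotic to $1/((2e\log2)\,n^2)$.

We also show that $\Lambda_D(\mathcal C,\mu)<\infty$ for every $\mu$ whenever $s(n)=O(n^D)$. In particular, no VC class and fixed $\mu$ admit a lower bound of order $1/n$ at all large $n$. Throughout, the rules may depend on $\mu$. We do not treat the different problem in which $\mu$ is chosen after the rules.

A simple example shows why $1/n$ is too much to ask. Take $k=1$ and $r=8j2^{-j}$. For $2^j\le n<2^{j+1}$, let $g_n$ minimize the number of training errors over a grid of thresholds with spacing $r$, shifted by $(n-2^j)r2^{-j}$. Every target is within $r2^{-j}$ of a point of one of these grids. At the corresponding $n$, that point is selected with probability $1-o(n^{-2})$, by Lemma 2 below. Hence *every* target has $R_n(C)=O(\log n/n^2)$ along a subsequence.

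This device is a variant of Hodges' superefficient estimator. Superefficiency along subsequences already appears in Le Cam (1953); see Vovk (2009) for its history. Our concern is its exact extent.

Section 2 reduces the problem to covering a cube by neighborhoods of separated sets. Section 3 proves (2). Section 4 treats arbitrary classes and obtains the exact order for the geometric examples. Section 5 proves the claim of Haussler et al. up to an additive constant. The main covering construction is in the Appendix.

## 2. Covering by separated sets

Write $d(C,C')=\mu(C\triangle C')$. A set is *$r$-separated* if distinct members are at distance at least $r$. Two standard estimates describe the targets on which one rule can be very accurate.

**Lemma 1.** *For every rule $g_n$, if $d(C,C')=x$, then $R_n(C)+R_n(C')\ge x(1-x)^n$.*

**Proof:** With probability $(1-x)^n$ the sample misses $C\triangle C'$. The two targets then produce the same classifier, and it is wrong for one of them at each point of $C\triangle C'$. □

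**Lemma 2.** *Let $g_n$ select a member of a finite $r$-separated family of concepts with the fewest training errors. Suppose that a member $A$ satisfies $d(C,A)\le\alpha$, where $0<\alpha\le r$. Then any other member $A'$ is selected with probability at most*

$$\exp\big(-n\,d(A,A')(1-2\sqrt{\alpha/r})\big).$$

**Proof:** Put $x=d(A,A')$ and $\xi_i=I_{\{X_i\in A\triangle C\}}-I_{\{X_i\in A'\triangle C\}}$. Then $\xi_i$ equals $1$ with some probability $p\le\alpha$, equals $-1$ with probability $x-p$, and is otherwise zero. With $u=\sqrt{x/\alpha}\ge1$,

$$\mathbf P\Big\{\sum_i\xi_i\ge0\Big\}\le(\mathbf Eu^{\xi_1})^n\le(1-x+2\sqrt{\alpha x})^n.\qquad□$$

Now fix a norm on $\mathbb R^k$. Let $v$ be the volume of its unit ball and $\delta$ the maximal density of a packing by translates of that ball. Cubes are closed, axis-parallel and of positive volume. We use three classical facts (for the first two see Rogers, 1964).

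- **(P1)** As $L/r\to\infty$, an $r$-separated subset of a cube of side $L$ has at most $(\delta+o(1))(2L/r)^k/v$ points.
- **(P2)** For each $\eta>0$ there is a periodic set with minimal distance greater than $1$ and at least $(1-\eta)\delta2^k/v$ points per unit volume.
- **(P3)** A compact set of diameter at most $2\alpha$ has volume at most $v\alpha^k$. This follows from the Brunn–Minkowski inequality.

For $a,b>0$ put

$$\rho=1+\frac1k,\qquad \alpha_n=a\varphi_k(n),\qquad r_n=\frac{b\log n}{n},\qquad \kappa(a,b)=\delta\Big(\frac{2a}{b}\Big)^k\log\rho,$$

so that

$$\delta\Big(\frac{2\alpha_n}{r_n}\Big)^k=\frac{\kappa(a,b)}{\log\rho}\cdot\frac1{n\log n}.\tag{3}$$

The next two lemmas show a sharp transition at $\kappa=1/e$. In both, $Q_0$ is a fixed cube.

**Lemma 3.** *If $\kappa(a,b)<1/e$, there is an $n_0$ with the following property. Let $E_n\subset Q_0$, $n\ge n_0$, be sets such that any two points of $E_n$ are at distance at most $2\alpha_n$ or at least $r_n$. Then the sets $E_n$ do not cover $Q_0$.*

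**Lemma 4.** *If $\kappa(a,b)>1/e$, then for every $N$ there are an $N'$ and $r_n$-separated sets $A_n\subset Q_0$, $N\le n\le N'$, such that every point of $Q_0$ is within $\alpha_n$ of $A_n$ for some $n$.*

*Remark.* The proof of Lemma 3 is the dyadic local lemma argument of Peres & Schlag (2010), carried out without losing constants. The number $1/e$ is familiar from the extremal theory of the local lemma (Shearer, 1985). Lemma 4, proved in the Appendix, shows that separated sets attain it.

**Proof of Lemma 3:** Choose $\rho'>\rho$ and $\theta>\delta(2a/b)^k$ with $\theta\log\rho'<1/e$. Put $p_n=\theta/(n\log n)$ and $m(n)=\lfloor n^{1/\rho'}\rfloor$. For large $n$, let $h_n$ be the side length of dyadic subcubes of $Q_0$ that lies in $(\alpha_n/(2\log n),\alpha_n/\log n]$. This sequence is nonincreasing, and $h_{m(n)}/r_n\to\infty$.

Let $U_n=Q_0$ for $n<n_0$. For $n\ge n_0$, let $U_n$ be the union of the dyadic cubes of side $h_n$ that lie in $U_{n-1}$ and miss $E_n$. These sets are compact and decreasing, so it suffices to show that their volumes $u_n$ are positive.

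Let $Q$ be one of the cubes of side $h_{m(n)}$ that make up $U_{m(n)}$. Since $4\alpha_n<r_n$, being at distance at most $2\alpha_n$ is an equivalence relation on $E_n\cap Q$. By (P1) it has at most $(\delta+o(1))2^k\operatorname{vol}(Q)/(vr_n^k)$ classes. By (P3), the cubes of side $h_n$ that meet one class have total volume at most $(1+o(1))v\alpha_n^k$. Summing over $Q$ and using (3), we get for large $n_0$

$$u_n\ge u_{n-1}-p_nu_{m(n)},\qquad n\ge n_0.\tag{4}$$

Also,

$$\prod_{m(n)<i<n}(1-ep_i)\ \longrightarrow\ \exp(-e\theta\log\rho')>1/e,$$

so we may assume that this product exceeds $1/e$, with positive factors, for $n\ge n_0$.

We show by induction that $u_n\ge(1-ep_n)u_{n-1}$. This is trivial before $n_0$. If it holds at all earlier indices, then $u_{m(n)}\le eu_{n-1}$, and (4) gives it at $n$. Thus every $u_n$ is positive. □

## 3. Bounds for the expected probability of error

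Say that $(\mathcal C,\mu)$ is *modelled on* a norm on $\mathbb R^k$ if, for every $\eta>0$, the class $\mathcal C$ is a nonempty countable union of sets $\psi(Q)$, where $Q$ is a cube and

$$\|z-z'\|\le d(\psi(z),\psi(z'))\le(1+\eta)\|z-z'\|,\qquad z,z'\in Q.\tag{5}$$

We call $(Q,\psi)$ an *$\eta$-chart*.

Under the uniform distribution $d(C_z,C_{z'})=\|z-z'\|_1/k$, so $\mathcal C_k$ is modelled on a multiple of the $\ell_1$ norm. For homogeneous halfspaces of $\mathbb R^{k+1}$ under the uniform distribution on the sphere, $d$ is the angle between the normals divided by $\pi$. This pair is modelled on the Euclidean norm of $\mathbb R^k$.

**Theorem 1.** *Let $(\mathcal C,\mu)$ be modelled on a norm on $\mathbb R^k$ with packing density $\delta$. Then*

$$\Lambda_k(\mathcal C,\mu)=c^*:=\frac1{2k}\Big(e\,\delta\log\big(1+\tfrac1k\big)\Big)^{-1/k}.$$

*More precisely:*

*(a) If $0<c<c^*$, there is an $n_0$ such that for every $\{g_n\}$ some $C\in\mathcal C$ has $R_n(C)>c\varphi_k(n)$ for all $n\ge n_0$.*

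*(b) If $c>c^*$, there is a sequence $\{g_n\}$ such that every $C\in\mathcal C$ has $R_n(C)\le c\varphi_k(n)$ for infinitely many $n$.*

*Remark.* For $\mathcal C_1$ and $\mathcal C_2$ we have $\delta=1$, and $c^*$ is approximately $0.265$ and $0.238$, respectively. For homogeneous halfspaces, evaluating $c^*$ is equivalent to solving the sphere packing problem. For halfspaces of $\mathbb R^4$, for instance, $\delta=\pi/\sqrt{18}$ (Hales, 2005).

**Proof:** Note that $\kappa(c^*,1/k)=1/e$.

(a) Choose $a>c$ and $b<1/k$ with $\kappa(a,b)<1/e$. Fix an $\eta$-chart $(Q,\psi)$ with $(1+\eta)b<1/k$, and let

$$E_n=\{z\in Q:R_n(\psi(z))\le c\varphi_k(n)\}.$$

For large $n$, the function $x(1-x)^n$ exceeds $2c\varphi_k(n)$ both at $x=2\alpha_n$ and at $x=(1+\eta)r_n$. It is unimodal, so the same holds between these points. By Lemma 1 and (5), any two points of $E_n$ are at distance at most $2\alpha_n$ or at least $r_n$. Lemma 3 gives a point $z$ outside all $E_n$ with $n\ge n_0$. Take $C=\psi(z)$.

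(b) Choose $a<c$ and $b>1/k$ with $\kappa(a,b)>1/e$, and then $\eta$ with $(1+\eta)a<c$. List a countable family of $\eta$-charts covering $\mathcal C$, so that each chart occurs infinitely often. Apply Lemma 4 to the listed charts in turn, on disjoint ranges of sample sizes. In the range belonging to $(Q,\psi)$, let $g_n$ minimize the number of training errors over $\psi(A_n)$. If $A_n$ is empty, $g_n$ is arbitrary.

Fix $C\in\mathcal C$. For infinitely many $n$ there is a $y\in A_n$ with $d(C,\psi(y))\le(1+\eta)\alpha_n$. The number of points of $A_n$ within $(i+1)r_n$ of $y$ is $O(i^k)$. At these $n$, Lemma 2 and the triangle inequality give

$$R_n(C)\le d(C,\psi(y))+O(r_n)\sum_{i\ge1}i^{k+1}n^{-i(b-o(1))}=d(C,\psi(y))+o(\varphi_k(n)),\tag{6}$$

because $b>1/k$. This proves (b). □

*Remark.* Bound (1) is proved by drawing $z$ uniformly at random. No bound of order $\varphi_k$ at all large $n$ can be obtained in this way. Let $A_n$ be the part in $[0,1]^k$ of a cubic grid with minimal distance $2\log n/n$, shifted uniformly and independently for each $n$. An interior point $z$ is within $\varphi_k(n)(\log\log n)^{-1/k}$ of $A_n$ with probability of order $1/(n\log n\log\log n)$, and this series diverges. By the Borel–Cantelli lemma, Fubini's theorem and (6), some choice of shifts gives $\liminf R_n(C_z)/\varphi_k(n)=0$ for almost every $z$. So the hard targets in (a) may form a null set.

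*Remark.* For $\mathcal C_k$, the rules in (b) can also have worst-case error $O(k/n)$ at every $n$. Keep the selected concept if it is within $(1+\eta)\alpha_n$ of a consistent concept, and in all other cases output a consistent concept. The error is then at most $(1+\eta)\alpha_n+W$, where $W$ is the measure of the $k$ sample-free gaps around the $z_j$, and $\mathbf EW\le2k/(n+1)$. At the sample sizes in (6), the output differs from $\psi(y)$ with probability at most $n^{-b+o(1)}$. Since $W=O(\log n/n)$ outside an event of probability $O(n^{-3})$, the conclusion of (6) still holds.

## 4. Bounds for general classes

Antos & Lugosi (1998) showed that the growth of $s(n)$ does not determine whether a bound like (1) holds. It does limit the bounds that can hold at all large $n$, with no assumption on the geometry of the class.

**Theorem 2.** *For each real $D\ge1$ there is a constant $K_D$ such that, if $s(n)=O(n^D)$, then $\Lambda_D(\mathcal C,\mu)\le K_D$ for every distribution $\mu$.*

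The class may now be very uneven, so volume is replaced by a measure built from nets. Near any fixed target, this measure cannot shrink faster than a $D$-dimensional one at all scales. We exploit the scales where it does not.

**Proof:** Put $\rho=1+1/D$ and $u(t)=t^2e^{-t}$ for $t\ge2$. Let $B(C,\epsilon)$ denote a closed ball in $(\mathcal C,d)$.

We first recall the packing argument of Dudley (1978). If $M\ge2$ concepts are $\epsilon$-separated, then with positive probability $\lceil2\log M/\epsilon\rceil$ random points distinguish them all. Hence $M\le s(\lceil2\log M/\epsilon\rceil)$. It follows that

$$\text{a }u(t)\text{-separated family has }O(e^{Dt})\text{ members}.\tag{7}$$

In this proof we use, for large integers $i$ and $j$, the notation

$$\alpha_i=u(2\rho i),\quad r_i=u(2i+2),\quad b_i=\frac{e^{2i}}{2i},\quad T_j=\rho^{j/4},\quad I_j=\{i:T_j\le2i<T_{j+1}\}.$$

Then $\alpha_{i+1}\le\alpha_i/5$ and $\alpha_i=o(r_i)$.

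**Step 1. A measure on the class.** For each integer $l\ge2$, spread mass $l^{-2}$ uniformly over a maximal $u(l)$-separated family. Let $\nu$ be the sum of these measures, and put

$$w_i(C)=b_i\,\frac{\nu(B(C,\alpha_i))}{\nu(B(C,r_i))},\qquad \theta=\frac{\log\rho}{8e^2\rho^3}.$$

We claim that every $C\in\mathcal C$ has the following two properties:

$$\sum_{i\in I_j}w_i(C)\ge\theta\quad\text{for infinitely many }j;\tag{8}$$

$$\text{if }w_i(C)<1\text{ for all large }i,\text{ then }\nu(B(C,\epsilon))=\epsilon^{D+o(1)}\text{ as }\epsilon\to0.\tag{9}$$

Let $f(t)=\log\nu(B(C,u(t)))+Dt$. By (7), $f(t)\ge-2\log t-O(1)$. Since $D(\rho-1)=1$,

$$t^{-1}e^{f(\rho t)-f(t)}\le e^2w_i(C),\qquad 2i\le t\le2i+2.\tag{10}$$

Under the hypothesis of (9), this gives $f(\rho t)\le f(t)+\log t+2$ for large $t$. Iterating yields $f(t)\le O(\log^2t)$. Thus $f(t)=o(t)$, which proves (9).

For (8), let $M_j$ be the mean of $f$ with respect to $dt/t$ over $J_j=[\rho^{1/8}T_j,T_{j+1}]$. Then $M_{4j}\ge-2j\log\rho-O(1)$, so $M_{j+4}-M_j\ge-3\log\rho$ for infinitely many $j$. We have $\rho J_j=J_{j+4}$, and for large $j$ the intervals $[2i,2i+2]$, $i\in I_j$, cover $J_j$. At these $j$, (10) and Jensen's inequality give

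$$e^2\sum_{i\in I_j}w_i(C)\ge\int_{J_j}e^{f(\rho t)-f(t)}\frac{dt}t\ge\frac{\log\rho}{8}\,\rho^{-3}.$$

**Step 2. Weighted forests.** Construct $Y_i\subset\mathcal C$ greedily. Among the concepts not yet removed, pick an $A$ for which $\nu(B(A,2\alpha_i))$ is at least half the supremum. Remove $B(A,4\alpha_i)$, and set $\pi_i(C)=A$ for the newly removed concepts $C$. By (7), the process stops with $|Y_i|=O(e^{2(D+1)i})$.

Give $A\in Y_i$ the weight

$$\omega_i(A)=2b_i\,\frac{\nu(B(A,2\alpha_i))}{\nu(B(A,r_i/2))}.$$

For $A\in Y_i\cap B(C,r_i/8)$, the balls $B(A,2\alpha_i)$ are disjoint subsets of $B(C,r_i/4)$, and $B(C,r_i/4)\subset B(A,r_i/2)$. Therefore, for every $C$,

$$\sum_{A\in Y_i\cap B(C,r_i/8)}\omega_i(A)\le2b_i.\tag{11}$$

Fix $j$ and write $I_j=\{i_0,\dots,i_1\}$. Form a forest with levels $Y_{i_0},\dots,Y_{i_1}$, in which the parent of $A\in Y_{i+1}$ is $\pi_i(A)$. Its roots are the members of $Y_{i_0}$.

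A concept $C$ determines a path $A^{i_0},\dots,A^{i_1}$ by $A^{i_1+1}=C$ and $A^i=\pi_i(A^{i+1})$. Since $4\sum_{l>i}\alpha_l\le\alpha_i$, we have $d(C,A^{i+1})\le\alpha_i$. The greedy choice then gives

$$d(C,A^i)\le5\alpha_i,\qquad \nu(B(A^i,2\alpha_i))\ge\tfrac12\nu(B(C,\alpha_i)),\qquad \omega_i(A^i)\ge w_i(C).\tag{12}$$

Call a node $A\in Y_i$ with root $A'$ *eligible* if

$$\nu(B(A,2\alpha_i))\ge e^{-3T_j/4}\,\nu(B(A',7\alpha_{i_0})).$$

For a given root and level, the balls on the left are disjoint subsets of the ball on the right. So each tree has at most $e^{3T_j/4}$ eligible nodes on each level.

Suppose that $C$ satisfies the conclusion of (9). By (12), the ratio of the two measures at any node of its path is at least

$$\frac{\nu(B(C,\alpha_i))}{2\nu(B(C,12\alpha_{i_0}))}\ge\exp\big(-(D\rho(\rho^{1/4}-1)+o(1))T_j\big).$$

Here $D\rho(\rho^{1/4}-1)\le(D+1)/(4D)\le1/2$. Hence the whole path is eligible for large $j$.

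**Step 3. Marking nodes.** First mark every node of weight at least $1$. Next draw, independently for each tree, a uniform variable $U$ on $(0,\theta]$. Mark an eligible node of weight $\omega$ if $S<U\le S+\omega$, where $S$ is the total weight of its strict ancestors. This has probability at most $\omega/\theta$.

Fix $A\in Y_i$. By (11), the first operation marks at most $2b_i$ nodes of $Y_i\cap B(A,r_i/8)$. The number marked there by the second has mean at most $2b_i/\theta$. It is a sum of independent contributions of the trees, each at most $e^{3T_j/4}$. As $b_i\ge e^{T_j}/T_j$, Chernoff's bound shows that it exceeds $4b_i/\theta$ with probability at most

$$\exp\big(-2e^{T_j/4}/(3\theta T_j)\big).$$

The forest has $e^{O(T_j)}$ nodes. So for every large $j$ we can fix the variables $U$ in such a way that each $A\in Y_i$, $i\in I_j$, has at most $(2+4/\theta)b_i$ marked nodes of $Y_i$ within distance $r_i/8$.

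Every concept $C$ is within $5\alpha_i$ of a marked node of $Y_i$ for infinitely many $i$. If $w_i(C)\ge1$ infinitely often, this follows from (12). Otherwise, by (8), (9) and Step 2, the path of $C$ is eligible and has total weight at least $\theta$ for infinitely many $j$. Such a path contains a marked node, whatever the value of $U$.

**Step 4. The rules.** By greedy coloring, split the marked nodes of $Y_i$ into at most $(2+4/\theta)b_i$ families, each $r_i/8$-separated. Put $\beta=\max\{3+4/\theta,\,16e^2(D+4)\}$. Assign these families to distinct integers $n\in[\beta b_i,2\beta b_i]$. For large $i$ these ranges are disjoint. Let $g_n$ minimize the number of training errors over its family, and let it be arbitrary if it has none.

By Step 3, for every target $C$ there are infinitely many $n$ whose family contains a concept within $5\alpha_i$ of $C$. For these $n$ we have $nr_i/16\ge2(D+4)i$, so Lemma 2 gives

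$$R_n(C)\le5\alpha_i+|Y_i|e^{-nr_i/16}=5\alpha_i+O(e^{-6i})=(5+o(1))\alpha_i.$$

Finally, $n\le2\beta b_i$ and $\log n\sim2i$ imply $\alpha_i\le(1+o(1))\rho^2(2\beta)^\rho\varphi_D(n)$. We may take $K_D=5\rho^2(2\beta)^\rho$. □

Antos and Lugosi defined the dimension $\Delta$ of a class as the largest $k$ for which $\mathcal C_k$ embeds in it. Embedding means that there are measurable injections $f_1,\dots,f_k:[0,1]\to\mathcal X$ with disjoint images, such that every set $\bigcup_jf_j([0,z_j])$ is the trace of a concept on the union of the images. They noted that $\Delta$ is at most the Assouad density, that is, the growth exponent of $s(n)$. These two quantities bound the exponent in our problem from opposite sides.

**Corollary 1.** *If $\Delta\ge k\ge1$ and $s(n)=O(n^k)$, then*

$$0<\sup_\mu\Lambda_k(\mathcal C,\mu)\le K_k.$$

**Proof:** Under the image of the uniform distribution, $\mathcal C$ contains an isometric copy of $\mathcal C_k$. Apply Theorem 1(a) to this copy and Theorem 2 to $\mathcal C$. □

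Thus $\varphi_k(n)$ is the exact order for each of the following classes. The bounds $\Delta\ge k$ are listed in Antos & Lugosi (1998, Section 3).

1. Unions of $m$ intervals ($k=2m$), orthants in $\mathbb R^p$ ($k=p$), and boxes ($k=2p$). Here $s(n)=O(n^k)$ follows by counting positions of endpoints.
2. Halfspaces in $\mathbb R^p$ ($k=p$), balls ($k=p+1$), and axis-parallel ellipsoids ($k=2p$). These are preimages of halfspaces of $\mathbb R^k$, which cut $O(n^k)$ subsets out of $n$ points.
3. For $p\ge2$, polyhedra with $m$ faces and networks with one layer of $m$ hidden threshold units ($k=mp$). Each concept is one of finitely many Boolean combinations of $m$ halfspaces, so $s(n)=O(n^{mp})$.

*Remark.* For $p\ge4$, polyhedra with $m$ faces have VC dimension of order $mp\log m$ (Csikós, Mustafa & Kupavskii, 2019). Their exponent is nevertheless exactly $1+1/(mp)$. It is the number of parameters that governs the bound.

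## 5. Cumulative error bounds

If $g_i$ predicts the label of $X_{i+1}$ from $D_i$, then the expected number of mistakes for $i=0,\dots,n$ is $\sum_{i=0}^nR_i(C)$. For $\mathcal C_k$, Corollary 3.1 of Haussler et al. (1994) asserts the lower bound $\frac k2(\log\frac{n+1}k-1)$ for one target and all $n$. After noting the gap in its proof, Antos & Lugosi (1998) obtained $(1-\epsilon)\frac k2\log n$ for infinitely many $n$.

In view of Theorem 1 one might doubt the original assertion. We show that it is correct up to the additive constant, which we do not determine. Related results for logarithmic loss and almost every parameter are due to Rissanen (1986) and Barron & Hengartner (1998).

**Theorem 3.** *Let $\mu$ be uniform on $[0,1]\times\{1,\dots,k\}$. There is a constant $\gamma_k$ such that for every $\{g_n\}$ some $C\in\mathcal C_k$ satisfies*

$$\sum_{i=0}^nR_i(C)\ge\frac k2\log(n+1)-\gamma_k\qquad\text{for all }n\ge0.$$

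**Proof:** Implied constants depend only on $k$. Let $z\in Q_0=[1/4,3/4]^k$.

The sample points on the $j$th segment cut it into gaps. Let $G_j=[l,r)$ be the gap containing $z_j$, and $\xi_j=\xi_j(z_j)$ its length. An interval of length $t$ in this segment is missed by the sample with probability $(1-t/k)^n$. Integrating on both sides of $z_j$ gives

$$\frac{2k}{n+1}\Big(1-\big(1-\tfrac1{4k}\big)^{n+1}\Big)\le\mathbf E\xi_j\le\frac{2k}{n+1},\qquad \mathbf E\xi_j^2=O((n+1)^{-2}).$$

The labelled sample, and hence the classifier, is the same throughout the box $G_1\times\dots\times G_k$ of parameters. Let $e_j(z)$ be the length of the misclassified part of $G_j$, and let $\bar e_j$ be its average over $z_j\in G_j$. A point $x\in G_j$ is misclassified for a fraction at least $\min(x-l,r-x)/\xi_j$ of these values. Thus $\bar e_j\ge\xi_j/4$.

Put $h(z)=k^{-1}\sum_j(e_j-\bar e_j)$ and $H_n(z)=\mathbf Eh(z)$. Then

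$$R_n(C_z)\ge\frac{k}{2(n+1)}\Big(1-\big(1-\tfrac1{4k}\big)^{n+1}\Big)+H_n(z).$$

It suffices to find a $z$ at which all partial sums of $\sum_nH_n(z)$ are at least $-O(1)$. We need two estimates.

First, $|e_j-\bar e_j|\le\xi_j$, and $e_j-\bar e_j$ integrates to zero in $z_j$ over each gap. Its integral over $z_j\in[x,x']$ is therefore at most $\xi_j(x)^2+\xi_j(x')^2$ in absolute value. So the average $H_n(Q)$ of $H_n$ over a cube $Q\subset Q_0$ of side $\ell$ satisfies

$$|H_n(Q)|=O\big(\ell^{-1}(n+1)^{-2}\big).\tag{13}$$

Second, let $x=d(C_z,C_{z'})$. If the sample misses $C_z\triangle C_{z'}$, then $z$ and $z'$ lie in the same box, and $|h(z)-h(z')|\le x$. Each $X_i$ falls in $C_z\triangle C_{z'}$ with probability $x$. Given $X_i$, both $|h(z)|$ and $|h(z')|$ have mean at most $2k/n$, because deleting $X_i$ only enlarges the gaps. Consequently

$$|H_n(z)-H_n(z')|\le(4k+1)\,d(C_z,C_{z'}).\tag{14}$$

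We finish with the method of conditional expectations. By (13), the series $\Phi(Q)=\sum_{n\ge0}H_n(Q)$ converges absolutely, and $|\Phi(Q_0)|=O(1)$. The value $\Phi(Q)$ is the average of $\Phi$ over the $2^k$ dyadic children of $Q$. So there are nested dyadic cubes $Q_0\supset Q_1\supset\cdots$, one of each generation, along which $\Phi$ is nondecreasing. Let $z$ be their common point.

Given $n$, take the cube $Q_t$ whose side lies in $[1/(2(n+1)),1/(n+1))$. Using (14) for $i\le n$ and (13) for $i>n$, we get

$$\sum_{i=0}^nH_i(z)\ge\sum_{i=0}^nH_i(Q_t)-O(1)\ge\Phi(Q_t)-O(1)\ge-O(1).\qquad□$$

## Appendix: Proof of Lemma 4

We use the notation of Section 2, with $\kappa=\kappa(a,b)>1/e$. The idea is to keep the uncovered set evenly spread at the scale $r_n$. The centers of a dense packing can then be moved onto that set without losing their separation. As the set shrinks, the same supply of balls removes an ever larger share of it.

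Choose an integer $m\ge2$ and $\eta\in(0,1/3)$ such that

$$q=(1-2\eta)(1-3\eta)\,\kappa/m\qquad\text{satisfies}\qquad(m-1)q>1/e.$$

Put $T_j=\rho^{j/m}$. For large $j$, the *cubes of level $j$* are the dyadic subcubes of $Q_0$ with side $\ell_j\in(e^{-T_j}/2,e^{-T_j}]$. The *children* of such a cube are its subcubes of level $j+1$. *Stage $j$* consists of the integers $n$ with

$$T_j+\sqrt{T_j}\le\log n\le T_{j+1}-\sqrt{T_j}.$$

Since $T_{j+m}=\rho T_j$, we have, uniformly over stage $j$ as $j\to\infty$,

$$\ell_{j+1}=o(r_n),\qquad \alpha_n=o(\ell_{j+m}),\qquad \ell_{j+m+1}=o(\alpha_n).\tag{15}$$

By (3),

$$\sum_{n\in\text{stage }j}\delta(2\alpha_n/r_n)^k\longrightarrow\kappa/m.\tag{16}$$

**Step 1. The supply of balls.** Let $\Gamma$ be a periodic set as in (P2), with minimal distance $1+\epsilon$. For $n$ in stage $j$ let $\Gamma_n=r_n(\Gamma+\zeta_n)$, where the $\zeta_n$ are independent and uniform on a period cell.

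A cube $P$ of level $j+1$ contains at most one point of $\Gamma_n$. If its interior contains one, give $P$ a ball with index $n$ and radius $\alpha_n$. By (15), $2\operatorname{diam}P\le\epsilon r_n$ for large $j$. So however each cube positions the centers of its balls within itself, the centers with index $n$ remain $r_n$-separated.

Let $W_P$ be the total volume of the balls given to $P$. By (P2) and (16),

$$\mathbf EW_P\ge(1-\eta-o(1))\frac\kappa m\operatorname{vol}(P).$$

This total is a sum of independent nonnegative terms. By (15) and $m\ge2$, each term is at most $e^{-cT_j}\operatorname{vol}(P)$ for some constant $c>0$. By Chernoff's bound, the inequality

$$W_P\ge(1-2\eta)\frac\kappa m\operatorname{vol}(P)\tag{17}$$

fails with probability at most $\exp(-c'e^{cT_j})$, where $c'>0$. There are $e^{O(T_j)}$ cubes $P$. For every large $j$, fix the shifts so that (17) holds for all of them.

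**Step 2. Placing balls in a cube.** The following holds for large $j$. *Let $Q$ have level $j+m$, and take balls from stage $j$ of total volume at least $w\operatorname{vol}(Q)$. They can be centered in $Q$ so that all but a fraction $e^{-(1-2\eta)w}$ of the children of $Q$ are each contained in a ball.*

Let $\bar\alpha$ be the largest radius in the stage, and let $Q'$ be the part of $Q$ within $2\bar\alpha$ of its boundary. By (15), $\operatorname{vol}(Q')=o(\operatorname{vol}(Q))$. Choose the centers independently, uniformly in $Q$ with probability $1-\eta$ and uniformly in $Q'$ with probability $\eta$.

Consider a child with center $y$ and diameter $\tau$. A ball of radius $\alpha$ contains it if the center of that ball falls in the set $B=\{z:\|z-y\|\le\alpha-\tau\}$. Here $\tau=o(\alpha)$.

- If $B\subset Q$, this has probability at least $(1-2\eta)v\alpha^k/\operatorname{vol}(Q)$.
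- Otherwise $B\cap Q\subset Q'$. The set $B$ contains a cube centered at $y$ with side proportional to $\alpha$, and at least a fraction $2^{-k}$ of that cube lies in $Q$. The probability is thus at least a positive constant times $\eta v\alpha^k/\operatorname{vol}(Q')$, which for large $j$ exceeds the preceding bound.

Each child therefore escapes all the balls with probability at most $e^{-(1-2\eta)w}$. Some placement does at least as well as the average.

**Step 3. The recursion.** Take $j_0$ large, with stage $j_0$ beyond $N$. Define

$$x_j=0\quad(j<j_0),\qquad x_j=q\exp(x_{j-1}+\dots+x_{j-m+1})\quad(j\ge j_0).$$

Declare all cubes of level at most $j_0+m$ *alive*. At stage $j\ge j_0$ we place balls in the alive cubes of level $j+m$. A cube of level $j+m+1$ is then declared alive if its parent is alive and it is not contained in one of these balls.

We show inductively that the balls can be placed so that *each cube of level $j+m$ has at most a fraction $e^{-x_j}$ of its children alive*. This is trivial for $j<j_0$.

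Let $P$ have level $j+1$. By the induction hypothesis, the fraction of its subcubes of level $j+m$ that are alive is at most

$$\exp(-x_{j-1}-\dots-x_{j-m+1})=q/x_j.$$

Hand the balls of $P$ to each such alive subcube $Q$ until their total volume reaches $x_j\operatorname{vol}(Q)/(1-2\eta)$. Each ball has volume $o(\operatorname{vol}(Q))$ and $x_j\ge q$, so the overshoot is a factor $1+o(1)$. The total volume needed in $P$ is at most

$$(1+o(1))\frac{q}{1-2\eta}\operatorname{vol}(P)=(1+o(1))(1-3\eta)\frac\kappa m\operatorname{vol}(P).$$

By (17), this is available when $j_0$ is large. Step 2 completes the induction.

**Step 4. Termination.** By induction, the sequence $x_j$ is nondecreasing. A finite limit $x$ would satisfy $x=qe^{(m-1)x}$, and then

$$(m-1)q=(m-1)x\,e^{-(m-1)x}\le1/e,$$

contrary to the choice of $q$. Hence $x_j\to\infty$.

Since $x_{j+1}\ge qe^{x_j}$, eventually $x_{j+1}\ge3x_j$, whereas $T_{j+1}\le2T_j$. So $x_j/T_j\to\infty$. A cube of level $j+m$ has only $e^{O(T_j)}$ children, so at some finite stage no child remains alive.

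Every point of $Q_0$ then lies in one of the placed balls. Let $A_n$ consist of the centers of the placed balls with index $n$. These sets are $r_n$-separated by Step 1. □
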